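# A Complete 3-bin Description of the Reserve-Free Ramping Polytope under One-Ramp Start-up and Shut-down Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knueven, Ostrowski and Wang describe the convex hull of the schedules of a ramp-constrained generator over $T$ periods using $O(T^3)$ auxiliary variables. We study this hull in the original variables, under the usual assumption that the start-up and shut-down limits exceed minimum output by at most one ramp. For the model without reserve variables we give an explicit and complete system of inequalities, for every horizon, all ramp rates, and all minimum up and down times. The system has exponential size, but we characterize its facets and find a most violated inequality with one minimum cut. With reserve variables, a lifted system is complete when the generator can cross its operating range in two periods in either direction, and exact separation needs only $O(T^2)$ variables for any range. Examples show that neither the one-ramp assumption nor the two-period restriction can be dropped from these descriptions.

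## 1 Introduction

System operators decide which generators to run by solving the unit commitment problem (UC) as a mixed-integer program. Most of its constraints concern one generator at a time, so much of the work on UC formulations has sought the convex hull of a single generator's schedules. With ramping limits this hull is called the ramping polytope.

Knueven et al. (2018, Theorem 1), and independently Frangioni and Gentile (2015), write the ramping polytope as the projection of a polytope with $O(T^3)$ variables. Knueven et al. use this large formulation inside a cut-generating linear program, and the cuts they list all have output coefficients that alternate between $+1$ and $-1$. Their theorem does not identify the inequalities of the projection. To our knowledge these are known only for at most three periods, for ramping in one direction, and for special ramp rates.

We carry out the projection for every horizon and all ramp rates, assuming that the start-up and shut-down limits lie within one ramp of minimum output. Without reserve variables, the hull is described by the minimum up/down time polytope and one explicit family, the *nest inequalities* (Theorem 1). One minimum cut separates this family (Theorem 3), and a connectivity test identifies its facets (Theorem 4). With reserve variables, a lifted family implies every cut of the shapes seen by Knueven et al., and it is complete if the operating range is at most twice the smaller ramp rate (Theorem 2). For any range, their cut-generating program can be replaced by one with $O(T^2)$ variables and a $0,\pm1$ matrix (Theorem 3). We report no computational experiments.

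Section 2 reviews earlier work, sets up the model, and states the descriptions. Section 3 develops the separation procedure and discusses facets and the limits of the results. Section 4 concludes. The theorems are proved in Appendix A.

## 2 The Unit Commitment Problem

In UC each generator $g$ chooses an output $p^g_t$ and an available power $\bar p^g_t\ge p^g_t$ in each period $t\in[T]:=\{1,\dots,T\}$. Total cost is minimized subject to the load and reserve requirements

$$\sum_g p^g_t\ge L_t,\qquad \sum_g\bar p^g_t\ge L_t+R_t,\qquad t\in[T],\tag{1}$$

and to each generator's technical constraints. We study the latter and drop the index $g$.

Rajan and Takriti (2005) found the hull for minimum up and down times, and Gentile et al. (2017) added output, start-up and shut-down limits. With ramping, Damcı-Kurt et al. (2016) described the two-period ramp-up and ramp-down polytopes, and Pan and Guan (2016) treated both directions together for up to three periods. Both papers also give multi-period families of valid inequalities.

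The closest result to ours is that of Pan and Guan (2017). For arbitrary $T$ and no reserves, they describe the polytopes with ramping in one direction. They also settle two cases with equal ramp rates in both directions: an operating range of exactly one ramp, and a range of exactly two ramps with start-up and shut-down at minimum output. Recent hull descriptions by Tian et al. (2026) and Elgersma et al. (2026) cover ramping over two periods. Guan et al. (2018) and Bacci et al. (2024) give further formulations with auxiliary variables.

Several of our tools come from elsewhere.

- A dispatch polytope has the same form as the feasible set of a lossless store. Minkowski sums of such sets are described through generalized polymatroids by Mukhi et al. (2025), and the associated set functions are evaluated in linear time by Morales (2025). Lemmas 2 and 4 are versions of these facts.
- Kis and Horváth (2022) use network cuts to project disjunctive formulations.
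- Greedy solution of transportation problems with Monge costs goes back to Hoffman (1963). Exchanging two solutions for their maximum and minimum is a standard lattice argument (Topkis 1978).
- Our nests are variants of the noncrossing trees of Gelfand et al. (1997). Brandenberg et al. (2017) used tree-indexed inequalities in UC to describe start-up costs.

What makes these tools apply is that, under the one-ramp assumption, a fractional commitment has a single decomposition into operating intervals that is best for every dispatch objective at once.

### 2.1 3-bin Formulation

We write $[a,b]$ for the set of integers from $a$ to $b$. A *status* $q=(u,v,w)$ consists of commitment variables $u_t$ for $t\in[T]$, and start-up and shut-down variables $v_t,w_t$ for $t\in[2,T]$. For minimum up and down times $UT,DT\ge1$, let $M$ be the polytope

$$u_t-u_{t-1}=v_t-w_t,\quad v_t,w_t\ge0,\qquad t\in[2,T],\tag{2a}$$

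$$\sum_{i=\max\{2,\,t-UT+1\}}^{t}v_i\le u_t,\qquad t\in[T],\tag{2b}$$

$$\sum_{i=\max\{2,\,t-DT+1\}}^{t}w_i\le1-u_t,\qquad t\in[T].\tag{2c}$$

The generator has output limits $0\le\underline P<\overline P$, ramp rates $RU,RD>0$, and start-up and shut-down limits $SU,SD$. We also allow a separate capacity $P_1$ in period 1. The numbers $SU,SD,P_1$ lie between $\underline P$ and $\overline P$. The dispatch constraints are

$$\underline Pu_t\le p_t\le\bar p_t\le\overline Pu_t\quad(t\in[T]),\qquad\bar p_1\le P_1u_1,\tag{3a}$$

$$\bar p_t-p_{t-1}\le RU\,u_{t-1}+SU\,v_t,\qquad t\in[2,T],\tag{3b}$$

$$\bar p_{t-1}-p_t\le RD\,u_t+SD\,w_t,\qquad t\in[2,T].\tag{3c}$$

Let $\bar\Pi$ be the set of $(p,\bar p,q)$ that satisfy (2) and (3) with $q$ binary. The reserve-free set is $\Pi=\{(p,q):(p,p,q)\in\bar\Pi\}$.

Taking $P_1=\overline P$ leaves the initial state free. To prescribe it, let period 1 represent that state. Impose either $u_1=0$, or $u_1=1$ and $p_1=P_1$ with $P_1$ the known output, and fix any $u_t$ that the history forces. This selects a face of the hull, so our descriptions also cover prescribed initial conditions.

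The *one-ramp assumption* is

$$SU\le\underline P+RU,\qquad SD\le\underline P+RD.\tag{4}$$

It is made by Pan and Guan (2017), Tian et al. (2026) and Elgersma et al. (2026). It also holds in all the experiments of Knueven et al. (2018), where $SU=SD=\underline P$. We invoke it only where stated.

### 2.2 Runs and Their Dispatch Polytopes

We measure power above minimum output:

$$x=p-\underline Pu,\qquad y=\bar p-\underline Pu,\qquad C=\overline P-\underline P.$$

For $q\in M$, the *section* $\bar Q(q)$ is the set of $(x,y)$ with $(p,\bar p,q)\in\operatorname{conv}(\bar\Pi)$. The section $Q(q)$ of $\operatorname{conv}(\Pi)$ is defined likewise.

A *run* is an interval $[a,b]$ with $1\le a\le b\le T$ such that $a=1$, or $b=T$, or $b-a+1\ge UT$. Let $\mathcal T$ be the set of runs. Put $s^+_1=P_1-\underline P$ and $s^+_a=SU-\underline P$ for $a>1$. Put $s^-_T=C$ and $s^-_b=SD-\underline P$ for $b<T$. The capacity of the run $I=[a,b]$ is

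$$U^I_t=\min\{C,\ s^+_a+(t-a)RU,\ s^-_b+(b-t)RD\}\quad(t\in I),\qquad U^I_t=0\quad(t\notin I).$$

Its dispatch polytope $\bar D^I\subset\mathbb R^{2T}$ is given by

$$0\le x\le y\le U^I,\qquad y_t-x_{t-1}\le RU,\quad y_{t-1}-x_t\le RD\quad(a<t\le b).\tag{5}$$

Raising $x$ and lowering $y$ preserves (5) as long as $x\le y$. In particular, $D^I=\{x:(x,x)\in\bar D^I\}$ is the projection of $\bar D^I$ onto $x$.

We abbreviate $v_1:=u_1$ and $w_{T+1}:=u_T$. A *decomposition* of $q$ is a vector $\gamma\in\mathbb R_+^{\mathcal T}$ with

$$\sum_b\gamma_{[a,b]}=v_a\quad(a\in[T]),\qquad\sum_a\gamma_{[a,b]}=w_{b+1}\quad(b\in[T]).\tag{6}$$

Every $\gamma\ge0$ of total weight at most 1 decomposes some $q\in M$, namely a mixture of single-run statuses and the zero status. In this notation the theorem of Knueven et al. reads as follows.

**Lemma 1.** *For $q\in M$, the section $\bar Q(q)$ is the union of the Minkowski sums $\sum_I\gamma_I\bar D^I$ over all decompositions $\gamma$ of $q$. The same holds for $Q(q)$ and the polytopes $D^I$.*

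*Proof.* A binary status in $M$ corresponds to a set of runs separated by at least $DT$ off periods. For such a status, (3) says that $(x,y)$ is a sum of one point of $\bar D^I$ for each of these runs. Taking convex combinations gives one inclusion.

Conversely, let $\gamma$ decompose $q$, and let $(x,y)=\sum_I\gamma_I\xi^I$ with $\xi^I\in\bar D^I$. Summing (2a) gives $u_t=\sum_{I\ni t}\gamma_I$, so (2c) becomes

$$\sum_{[a,b]\in\mathcal T:\ a\le t\le b+DT}\gamma_{[a,b]}\le1,\qquad t\in[T].$$

This system has an interval matrix, which is totally unimodular. Hence $\gamma$ is a convex combination of its $0/1$ solutions. Each of these selects runs separated by at least $DT$ off periods, and dispatching each selected run $I$ at $\xi^I$ gives a feasible schedule. The same combination of these schedules is $(x,y,q)$. Projecting onto $x$ gives the statement for $Q(q)$. □

For $S\subseteq[T+1]$, with the convention $x_0=x_{T+1}=0$, define the *alternating form*

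$$d_S(x)=\sum_{t\in S}(x_t-x_{t-1})=\sum_{t\in[T]}\big(\mathbf 1_S(t)-\mathbf 1_S(t+1)\big)x_t.$$

Its nonzero coefficients alternate between $+1$ and $-1$. For a run $I=[a,b]$, let $z=z^{I,S}$ be the trajectory that rises as fast as possible in the periods of $S$ and falls as fast as possible in the others. That is, $z$ vanishes outside $I$, we have $z_a=U^I_a$ if $a\in S$ and $z_a=0$ otherwise, and for $a<t\le b$,

$$z_t=\begin{cases}\min\{z_{t-1}+RU,\ U^I_t\}&t\in S,\\ \max\{z_{t-1}-RD,\ 0\}&t\notin S.\end{cases}\tag{7}$$

Put $f_I(S)=d_S(z^{I,S})$.

**Lemma 2.** *The trajectory $z^{I,S}$ maximizes $d_S$ over $D^I$.*

*Proof.* It is feasible because $U^I_{t-1}\le U^I_t+RD$ for $a<t\le b$. For $x\in D^I$ and $t\in I$, let $G_t=\sum_{i\in S,\,i\le t}(x_i-x_{i-1})$ and $H_t=G_t-x_t$. The choice of $z_a$ maximizes both $G_a$ and $H_a$. For $a<t\le b$,

$$\begin{aligned}t\in S:&\quad H_t=H_{t-1},\quad G_t\le\min\{G_{t-1}+RU,\ H_{t-1}+U^I_t\},\\ t\notin S:&\quad G_t=G_{t-1},\quad H_t\le\min\{H_{t-1}+RD,\ G_{t-1}\},\end{aligned}$$

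with equality for $z$. By induction $z$ maximizes both $G_b$ and $H_b$. Finally, $d_S$ equals $H_b$ if $b+1\in S$ and $G_b$ otherwise. □

### 2.3 Nesting Dispatch Polytopes

Two runs $[a,b]$ and $[a',b']$ *cross* if $a<a'$, $b<b'$, and $[a',b]$ is a run. In that case $[a,b']$ is a run too. A set of runs is *cross-free* if no two of its members cross, and a vector $\gamma$ is cross-free if its support is.

Regard the run $[a,b]$ as an edge from start $a$ to end $b$ in a bipartite graph with $T$ starts and $T$ ends. A *nest* is a cross-free spanning tree of this graph. Given a nest $N$ and a set $S\subseteq[T+1]$, the equations

$$\sigma_T=0,\qquad\alpha_a+\sigma_b=f_{[a,b]}(S)\quad([a,b]\in N)\tag{8}$$

have a unique solution, found by substitution along the tree. The *nest inequality* of $(N,S)$ is

$$d_S(p-\underline Pu)\le\sum_{a\in[T]}\alpha_av_a+\sum_{b\in[T]}\sigma_bw_{b+1}.\tag{9}$$

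**Theorem 1.** *Under (4), $\operatorname{conv}(\Pi)$ is the set of $(p,u,v,w)$ that satisfy (2) and the inequalities (9) for all nests $N$ and all $S\subseteq[T+1]$.*

*Proof.* See Appendix A.2. □

*Remark 1.* As an example, take $T=3$, $UT=1$, $P_1=\overline P$, $RU=RD=r$, $C\ge2r$, and $SU=SD=\underline P+s$ with $s\le r$. The runs $[1,1],[2,2],[3,3],[1,2],[1,3]$ form a nest. For $S=\{1,3\}$ their values $f_I(S)$ are $s,0,s,r,C+r$, and (9) reads

$$x_1-x_2+x_3\le(C+r)u_1+Cv_2+sv_3-(C+r-s)w_2-Cw_3.$$

To bring in reserves, we *lift* (9) by replacing $p_t$ with $\bar p_t$ wherever its coefficient is $+1$. Let $\mathcal L$ be the polyhedron defined by (2), $p\le\bar p$, and all lifted nest inequalities.

**Theorem 2.** *Under (4), $\operatorname{conv}(\bar\Pi)\subseteq\mathcal L$, and the following hold.*

*(a) If $\overline P-\underline P\le2\min\{RU,RD\}$, then $\operatorname{conv}(\bar\Pi)=\mathcal L$.*

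*(b) For any operating range, let $c^\top p+\mu^\top\bar p+\eta^\top q\le\eta_0$ be valid for $\bar\Pi$. If no period has $c_t<0<\mu_t$, then this inequality holds on $\mathcal L$.*

*Proof.* See Appendix A.2. □

## 3 A Separation Procedure for the 3-bin Formulation

The cut-generating program of Knueven et al. searches for a decomposition and for the dispatch of every run at the same time. Under (4) the decomposition can be fixed first, from the status alone. Without reserves, the remaining problem is a network flow.

### 3.1 From 3-bin Space to a Nest

Let $e(1)=1$, and let $e(a)=\min\{a+UT-1,T\}$ for $a>1$. The function $e$ is nondecreasing, and $[a,b]$ is a run exactly when $e(a)\le b\le T$. We match each shut-down with the latest start-ups that have served their minimum up time. Begin with an empty stack and do the following for $b=1,\dots,T$.

1. Push, in increasing order, every start $a$ with $e(a)=b$, and give it mass $m_a=v_a$.
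2. If $b<T$, set $\rho=w_{b+1}$ and repeat the following. For the top start $a$, record $[a,b]$ with weight $\gamma_{[a,b]}=\min\{m_a,\rho\}$, and subtract this weight from $m_a$ and $\rho$. If now $\rho=0$, leave $a$ on the stack and go to the next $b$. Otherwise pop $a$.
3. If $b=T$, pop every remaining start $a$ and record $[a,T]$ with weight $m_a$.

Recorded weights may be zero. Unrecorded runs get weight zero.

**Lemma 3.** *For $q\in M$ the procedure takes $O(T)$ operations, the recorded runs form a nest, and $\gamma$ decomposes $q$.*

*Proof.* On entering step 2, the mass on the stack exceeds $w_{b+1}$ by

$$\sum_{a:\,e(a)\le b}v_a-\sum_{i=2}^{b+1}w_i=u_{b+1}-\sum_{i=\max\{2,\,b-UT+2\}}^{b+1}v_i,$$

which is nonnegative by (2b). So step 2 ends without popping the bottom start $a=1$. Since $\sum_av_a=\sum_bw_{b+1}$, the mass in step 3 equals $w_{T+1}$. This proves (6).

Each start is recorded once as it is popped. Each end $b<T$ is also recorded once with a start that stays on the stack. There are no other records, so there are $2T-1$ in all. Every start is adjacent to an end, and every end $b<T$ is joined to a later end through the start that stays. The records are therefore connected and form a spanning tree.

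Suppose that recorded runs $[a,b]$ and $[a',b']$ cross, with $a<a'$ and $b<b'$. Then $e(a')\le b$, so $a'$ was pushed after $a$ and before $[a,b]$ was recorded. At that record $a$ was on top, so $a'$ had been popped. It could not then be recorded with $b'$. □

### 3.2 A Cut-Generating Network

Fix $\gamma\ge0$ and $x\in\mathbb R^T$. Create hubs $h_1,\dots,h_{T+1}$, and give $h_t$ the supply $x_t-x_{t-1}$. For each run $I=[a,b]$ with $\gamma_I>0$, add nodes $(I,t)$ of supply zero for $a<t\le b$, and write $(I,a)=h_a$ and $(I,b+1)=h_{b+1}$. The arcs of $I$ are as follows.

| Arc | Periods | Capacity |
|---|---|---|
| $(I,t)\to(I,t+1)$ | $a\le t\le b$ | $\gamma_IU^I_t$ |
| $h_t\to(I,t)$ | $a<t\le b$ | $\gamma_IRU$ |
| $(I,t)\to h_t$ | $a<t\le b$ | $\gamma_IRD$ |

For a node set $W$, let $\Delta(W)$ be the capacity of the arcs leaving $W$ minus the total supply in $W$. Minimizing $\Delta$ is a minimum cut problem: join a source to the hubs of positive supply and the hubs of negative supply to a sink, using the absolute supplies as capacities.

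**Lemma 4.** *Among the sets $W$ whose hubs are exactly $\{h_t:t\in S\}$, the least value of $\Delta(W)$ is $\sum_I\gamma_If_I(S)-d_S(x)$. Moreover,*

$$\sum_I\gamma_ID^I=\Big\{x:\ d_S(x)\le\sum_I\gamma_If_I(S)\text{ for all }S\subseteq[T+1]\Big\}.\tag{10}$$

*Proof.* Consider a flow on the arcs of $I$ that respects the capacities and is conserved away from the hubs. Let $x^I_t$ be its value on $(I,t)\to(I,t+1)$, with $x^I_t=0$ outside $I$. The vectors that arise are exactly those of $\gamma_ID^I$, and the net outflow from $h_t$ is $x^I_t-x^I_{t-1}$.

By Lemma 2, the maximum flow on these arcs from the hubs of $S$ to the other hubs is therefore $\gamma_If_I(S)$. Different runs share only hubs. Applying the max-flow min-cut theorem to each run gives the first claim.

It also follows that $x\in\sum_I\gamma_ID^I$ exactly when some flow in the whole network meets the supplies. The supplies sum to zero, so by the theorem of Gale (1957) such a flow exists exactly when $\Delta(W)\ge0$ for all $W$. This gives (10). □

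*Remark 2.* Lemmas 1 and 4 do not use (4). For arbitrary $SU$ and $SD$, the constraints (2), (6), $\gamma\ge0$ and the inequalities in (10) form a perfect formulation of $\Pi$ with $O(T^2)$ auxiliary variables.

**Theorem 3.** *Assume (4) and let $q^*\in M$.*

*(a) Given $p^*$, one can find a most violated nest inequality, or show that $(p^*,q^*)\in\operatorname{conv}(\Pi)$, with $O(T^2)$ arithmetic operations and one minimum cut in a network with $O(T^2)$ arcs.*

*(b) For any operating range, separating $(p^*,\bar p^*,q^*)$ from $\operatorname{conv}(\bar\Pi)$ reduces to one linear program with $O(T^2)$ variables and constraints, and $2T-1$ linear programs over single dispatch polytopes. All have $0,\pm1$ constraint matrices, and separation takes strongly polynomial time.*

*Proof.* See Appendix A.2. □

### 3.3 The Shape of the Cuts

The cuts listed by Knueven et al. (2018, Section 3.7) have left-hand sides such as $\bar p_{t-1}-p_t+\bar p_{t+1}$, in which no period appears twice. By Theorem 2(b), under (4) every valid inequality of this kind follows from the system defining $\mathcal L$. By Theorem 1, every reserve-free facet that involves $p$ has the alternating pattern.

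We can also say which nest inequalities are facets. Define a graph $\mathcal G(N,S)$ on $[T+1]$ by joining $i<j$ when both of the following hold:

- $i$ and $j$ are both in $S$ or both outside $S$;
- for some $I\in N$ and some $\varepsilon>0$, at least one of $z^{I,S}\pm\varepsilon\mathbf 1_{[i,j-1]}$ lies in $D^I$.

The second condition is read off from the constraints that are tight at the trajectory (7).

**Theorem 4.** *Assume (4) and $P_1>\underline P$, and let $\emptyset\ne S\subsetneq[T+1]$. The nest inequality of $(N,S)$ defines a facet of $\operatorname{conv}(\Pi)$ if and only if $\mathcal G(N,S)$ has exactly two connected components.*

*Proof.* See Appendix A.3. □

### 3.4 Reflections

The descriptions in Theorems 1 and 2(a) fail without their hypotheses.

**Theorem 5.** *Let $P_1=\overline P$.*

*(a) Suppose $SU>\underline P+RU$, $\overline P>SU+UT\cdot RU$ and $T\ge UT+2$. Then every linear description of $\operatorname{conv}(\Pi)$ has a constraint whose $p$-part is not a multiple of an alternating form. The same holds with $SD,RD$ in place of $SU,RU$.*

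*(b) Suppose (4) holds, $SU,SD>\underline P$, $\overline P-\underline P>RU+RD$ and $T=3$. Then $\operatorname{conv}(\bar\Pi)\ne\mathcal L$.*

*(c) Let $T=10m+4$ with $m\ge1$, and let $UT=RU=RD=1$, $SU=SD=\underline P+1$ and $\overline P=\underline P+T$. Then every linear description of $\operatorname{conv}(\bar\Pi)$ has an inequality in which two nonzero coefficients of $p$ have ratio $2^m$.*

*Proof.* See Appendix A.4. □

Part (a) shows that neither bound in (4) can be raised by any amount in Theorem 1. Part (b) shows that the range in Theorem 2(a) is the exact threshold when $RU=RD$ and $SU,SD>\underline P$. Part (c) shows that, with reserves, the alternating pattern seen in computations fails in general, even under (4).

## 4 Conclusion

Under the one-ramp assumption, the reserve-free ramping polytope has an explicit description in 3-bin space for every horizon, and one minimum cut separates it. The same inequalities describe the polytope with reserves when the operating range is at most twice the smaller ramp rate. For larger ranges we obtain a smaller exact separation problem, but no explicit description. How these separation routines perform within branch-and-cut remains to be tested.

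## A Minkowski Sums over Nests

Lemma 1 writes a section as a union of Minkowski sums. We first show that under (4) one of these sums contains all the others.

### A.1 Uncrossing

Call $F:\mathcal T\to\mathbb R$ *Monge* if

$$F([a,b])+F([a',b'])\le F([a,b'])+F([a',b])$$

whenever $[a,b]$ and $[a',b']$ cross. The *marginals* of $\gamma$ are the sums in (6).

**Lemma 5.** *Let $F$ be Monge.*

*(i) A cross-free $\gamma\ge0$ maximizes $\sum_I\gamma_IF(I)$ among the nonnegative vectors with the same marginals.*

*(ii) If $\alpha_a+\sigma_b=F([a,b])$ on a nest $N$, then $\alpha_a+\sigma_b\ge F([a,b])$ on every run.*

*Proof.* We first show that two cross-free vectors $\gamma,\gamma'\ge0$ with the same marginals are equal. Otherwise, take the smallest $b$, and for it the largest $a$, at which they differ. Say $\gamma_{[a,b]}<\gamma'_{[a,b]}$. Equality of the marginals at end $b$ gives $a''<a$ with $\gamma_{[a'',b]}>0$. Equality at start $a$ gives $b''>b$ with $\gamma_{[a,b'']}>0$. These two runs cross because $[a,b]$ is a run, a contradiction.

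Among the maximizers in (i), choose one that maximizes $\sum\gamma_{[a,b]}(b-a)^2$. Suppose two runs $[a,b]$ and $[a',b']$ in its support cross. Move a small weight $\delta>0$ from each of them to $[a,b']$ and $[a',b]$. This preserves the marginals, does not decrease the objective, and increases the second sum by $2\delta(a'-a)(b'-b)>0$. So the chosen maximizer is cross-free, and by uniqueness it is the given vector.

For (ii), apply (i) to the indicator vector of $N$. The dual of this transportation problem has constraints $\alpha'_a+\sigma'_b\ge F([a,b])$. By complementary slackness, an optimal dual solution is tight on $N$. Since $N$ is a spanning tree, $\alpha'_a+\sigma'_b=\alpha_a+\sigma_b$ for all $a$ and $b$. □

**Lemma 6.** *Under (4), for every linear form $\phi$ on $\mathbb R^{2T}$, the function $F_\phi(I)=\max_{\bar D^I}\phi$ is Monge.*

*Proof.* By (4), a point of $\bar D^{[a,b]}$ has $y_a\le RU$ if $a>1$, and $y_b\le RD$ if $b<T$. It therefore satisfies the ramping inequalities of (5) for all $t\in[2,T]$. Let $\mathcal R$ be the set defined by all these inequalities together with $0\le x\le y$. Then

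$$\bar D^I=\{(x,y)\in\mathcal R:\ y\le U^I\}.$$

Each constraint of $\mathcal R$ bounds one variable or a difference of two variables. Hence $\mathcal R$ is closed under the componentwise maximum $\vee$ and minimum $\wedge$.

Let $A^a_t=\min\{C,s^+_a+(t-a)RU\}$ for $t\ge a$, and $A^a_t=0$ otherwise. Let $B^b_t=\min\{C,s^-_b+(b-t)RD\}$ for $t\le b$, and $B^b_t=0$ otherwise. Then $U^{[a,b]}=A^a\wedge B^b$. For crossing runs with $a<a'$ and $b<b'$, (4) gives $A^a\ge A^{a'}$ and $B^{b'}\ge B^b$. Thus

$$U^{[a,b]}\vee U^{[a',b']}\le U^{[a,b']},\qquad U^{[a,b]}\wedge U^{[a',b']}=U^{[a',b]}.$$

So if $\xi\in\bar D^{[a,b]}$ and $\xi'\in\bar D^{[a',b']}$, then $\xi\vee\xi'\in\bar D^{[a,b']}$ and $\xi\wedge\xi'\in\bar D^{[a',b]}$. The two new points have sum $\xi+\xi'$, which proves the lemma. □

**Lemma 7.** *Under (4), if $\gamma$ is a cross-free decomposition of $q\in M$, then $\bar Q(q)=\sum_I\gamma_I\bar D^I$ and $Q(q)=\sum_I\gamma_ID^I$.*

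*Proof.* For any decomposition $\gamma'$ of $q$, the maximum of $\phi$ over $\sum_I\gamma'_I\bar D^I$ is $\sum_I\gamma'_IF_\phi(I)$. By Lemmas 5 and 6 this is at most the maximum over $\sum_I\gamma_I\bar D^I$. As $\phi$ is arbitrary, the second polytope contains the first. Now apply Lemma 1 and project onto $x$. □

### A.2 The Descriptions and Their Separation

*Proof of Theorem 1.* By Lemmas 2 and 6, the function $I\mapsto f_I(S)$ is Monge. For every nest $N$ and every decomposition $\gamma$ of $q$, Lemma 5(ii) and (6) give

$$\sum_I\gamma_If_I(S)\le\sum_{[a,b]\in\mathcal T}\gamma_{[a,b]}(\alpha_a+\sigma_b)=\sum_a\alpha_av_a+\sum_b\sigma_bw_{b+1},\tag{11}$$

with equality if $\gamma$ is supported on $N$. Together with Lemma 1, this shows that (9) is valid.

Conversely, let $(p,q)$ satisfy (2) and all nest inequalities. Take $N$ and $\gamma$ from Lemma 3. By the equality case of (11), the inequalities of this nest say that $d_S(x)\le\sum_I\gamma_If_I(S)$ for all $S$. Lemma 4 gives $x\in\sum_I\gamma_ID^I$, and Lemma 1 gives $(p,q)\in\operatorname{conv}(\Pi)$. □

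*Proof of Theorem 2.* For $x\le y$, the left side of a lifted inequality is the maximum of $d_S(\xi)$ over $x\le\xi\le y$. By Theorem 1, a point lies in $\mathcal L$ exactly when

$$q\in M,\qquad x\le y,\qquad\xi\in Q(q)\ \text{ for all }\xi\text{ with }x\le\xi\le y.\tag{12}$$

Points of $\bar\Pi$ satisfy (12) by the observation after (5). Hence $\operatorname{conv}(\bar\Pi)\subseteq\mathcal L$.

For (b), take a point of $\mathcal L$. Put $\xi_t=x_t$ if $\mu_t\le0$. Otherwise $c_t\ge0$, and we put $\xi_t=y_t$. Replacing $(x,y)$ by $(\xi,\xi)$ does not decrease the left side of the given inequality. By (12), $(\xi,\xi)\in\bar Q(q)$, so the inequality holds at the original point.

For (a), let $r=\min\{RU,RD\}$, so that $C\le2r$. Take a point of $\mathcal L$ and let $\gamma$ be given by Lemma 3. Let $\xi$ agree with $x$ in odd periods and with $y$ in even periods, and let $\xi'=x+y-\xi$. By (12) and Lemma 7,

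$$\xi=\sum_I\gamma_I\xi^I,\qquad\xi'=\sum_I\gamma_I\xi'^I,\qquad\xi^I,\xi'^I\in D^I.$$

Set $(x^I_t,y^I_t)=(\xi^I_t,\xi'^I_t)$ for odd $t$, and $(x^I_t,y^I_t)=(\xi'^I_t,\xi^I_t)$ for even $t$. These pairs have weighted sum $(x,y)$ and lie between $0$ and $U^I$. They satisfy the ramping inequalities of (5), because $y^I_t$ and $x^I_{t\pm1}$ come from the same trajectory. Only $x^I\le y^I$ may fail. To repair it, put

$$\tilde x^I_t=\min\{x^I_t,r\},\qquad\tilde y^I_t=\max\{y^I_t,\min\{U^I_t,r\}\}.$$

Then $0\le\tilde x^I_t\le\min\{U^I_t,r\}\le\tilde y^I_t\le U^I_t$. Consider a difference $\tilde y^I_t-\tilde x^I_{t\pm1}$. If its first term was changed, the difference is at most $r$. If its second term was changed, the difference is at most $C-r\le r$. Hence $(\tilde x^I,\tilde y^I)\in\bar D^I$.

The weighted sums $\tilde x,\tilde y$ of the repaired points satisfy $\tilde x\le x\le y\le\tilde y$. Choose $0\le\theta_t\le\theta'_t\le1$ with

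$$x_t=\tilde x_t+\theta_t(\tilde y_t-\tilde x_t),\qquad y_t=\tilde x_t+\theta'_t(\tilde y_t-\tilde x_t).$$

The same interpolation, applied to each run, gives points of $\bar D^I$ with weighted sum $(x,y)$. Lemma 1 completes the proof. □

*Proof of Theorem 3.* Compute $N$ and $\gamma$ from $q^*$ by Lemma 3.

For (a), (11) shows that for each $S$ the smallest right side of (9) at $q^*$ is $\sum_I\gamma_If_I(S)$, and that $N$ attains it. By Lemma 4, one minimum cut finds the set $S$ of greatest violation. If there is no violation, Theorem 1 gives membership. The network has at most $2T-1$ runs, each with $O(T)$ arcs. Evaluating (7) on $N$ and solving (8) takes $O(T^2)$ operations.

For (b), Lemma 7 reduces membership to the system

$$(x^I,y^I)\in\gamma_I\bar D^I\quad(I\in N),\qquad\sum_{I\in N}(x^I,y^I)=(x^*,y^*).$$

Since $\gamma$ is fixed, this has the form $A\xi\le\beta$, where $A$ is a $0,\pm1$ matrix with $O(T^2)$ rows and columns. By Farkas' lemma it is infeasible exactly when

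$$\min\{\beta^\top\pi:\ A^\top\pi=0,\ 0\le\pi\le1\}<0.$$

In that case the multipliers of the $2T$ linking equations give a form $\phi$ with $\phi(x^*,y^*)>\sum_I\gamma_IF_\phi(I)$. Compute $F_\phi(I)$ for $I\in N$, and solve (8) with these values in place of $f_I(S)$. As in (11), the inequality

$$\phi(x,y)\le\sum_a\alpha_av_a+\sum_b\sigma_bw_{b+1}$$

is valid and cuts off the given point. Finally, Tardos (1986) shows that linear programs with $0,\pm1$ constraint matrices are solvable in strongly polynomial time, whatever their objectives and right-hand sides. □

### A.3 Facets

*Proof of Theorem 4.* The equations in (2a) define a space of dimension $2T-1$. Since $N$ is a spanning tree, (6) is a linear bijection from $\mathbb R^N$ onto this space. Let $q^\circ$ be the image of the vector $\gamma^\circ$ with all entries $1/(2T)$. Vectors near $\gamma^\circ$ are positive and have total weight below 1, so $q^\circ$ is interior to $M$ in this space. As $P_1>\underline P$, the polytope $D^{[1,T]}$ has dimension $T$. Hence $\operatorname{conv}(\Pi)$ has dimension $3T-1$.

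Let $\Phi$ be the face defined by (9), and let $\Phi^I$ be the face of $D^I$ on which $d_S$ is maximal. For $\gamma\in\mathbb R^N$ near $\gamma^\circ$, Lemma 7 and the equality case of (11) show that the corresponding section of $\Phi$ is $\sum_{I\in N}\gamma_I\Phi^I$. So $q^\circ$ is interior to the projection of $\Phi$, and

$$\dim\Phi=2T-1+\dim\sum_{I\in N}\Phi^I.$$

Fix $I\in N$, write $z=z^{I,S}$, and let $z+g\in\Phi^I$. The identity

$$g=\int_0^\infty\big(\mathbf 1_{\{t:\,g_t>\theta\}}-\mathbf 1_{\{t:\,g_t<-\theta\}}\big)\,d\theta$$

writes $g$ as a finite positive combination of vectors $\pm\mathbf 1_J$, where $J$ ranges over the maximal intervals of these level sets. Each constraint of $D^I$ bounds one coordinate or a difference of neighboring coordinates. If one of the vectors $\pm\mathbf 1_J$ increases the left side of such a constraint, then so does $g$, and the constraint is slack at $z$. So each of these vectors is a feasible direction at $z$.

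By optimality of $z$, the form $d_S$ is nonpositive on each of these directions. Since $d_S(g)=0$, it vanishes on each of them. Now $d_S(\mathbf 1_{[i,j-1]})=\mathbf 1_S(i)-\mathbf 1_S(j)$, so each direction comes from an edge of $\mathcal G(N,S)$. Conversely, every edge gives a direction of some $\Phi^I$.

The direction space of $\sum_I\Phi^I$ is therefore spanned by the vectors $\mathbf 1_{[i,j-1]}$ for the edges $ij$. The injective map $x\mapsto(x_t-x_{t-1})_{t\in[T+1]}$ sends them to the signed incidence vectors of those edges. Their rank is $T+1-k$, where $k$ is the number of components. Thus $\dim\Phi=3T-k$, and $\Phi$ is a facet exactly when $k=2$. □

### A.4 The Counterexamples

Fixing $q$ in a linear description of a hull gives a description of its section, so it suffices to examine sections. We write $\mathbf e_t$ for a unit vector.

*Proof of Theorem 5(a).* Put $n=UT+2$ and

$$g=(n-1)RU,\qquad h=SU-\underline P+(n-2)RU,\qquad\kappa=\frac{C-h}{C-g}.$$

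The hypotheses give $g<h<C$, so $0<\kappa<1$. Let $q$ be the status with weight $1/2$ on each of $[1,T]$ and $[2,n-1]$. Its decompositions are the mixtures of this one and the one with weight $1/2$ on each of $[1,n-1]$ and $[2,T]$. By Lemma 1, $2Q(q)=\operatorname{conv}(Q_1\cup Q_2)$, where

$$Q_1=D^{[1,T]}+D^{[2,n-1]},\qquad Q_2=D^{[1,n-1]}+D^{[2,T]}.$$

The inequality $x_n-\kappa x_1\le h$ holds on $Q_2$, since there $x_n\le h$ and $x_1\ge0$. On $Q_1$ it holds because

$$x_n-\kappa x_1=\kappa(x_n-x_1)+(1-\kappa)x_n\le\kappa g+(1-\kappa)C=h.$$

Let $\Phi$ be the face of $2Q(q)$ where equality holds. It contains the trajectory $\xi\in D^{[1,T]}$ that rises at rate $RU$ from $C-g$ in period 1 to $C$ in period $n$ and then stays constant. It also contains the trajectory $\xi'\in D^{[2,T]}$ that rises at rate $RU$ from $SU-\underline P$ in period 2 to $h$ in period $n$ and then stays constant. Their difference is $(C-g,C-h,\dots,C-h)$. For small $\varepsilon>0$, the face further contains $\xi+\varepsilon\mathbf e_t$ for $2\le t\le n-2$, using the run $[2,n-1]$, and $\xi-\varepsilon\mathbf e_t$ for $t>n$.

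Every form $c^\top x$ that is constant on $\Phi$ therefore satisfies $c_1=-\kappa(c_{n-1}+c_n)$. For an alternating form, both $c_1$ and $c_{n-1}+c_n$ lie in $\{0,\pm1\}$, which forces $c_1=0$. In any description, linear programming duality writes $x_n-\kappa x_1$ as a combination of the normals of constraints that are tight on all of $\Phi$. These normals cannot all be multiples of alternating forms. Reversing time gives the claim for $SD$ and $RD$. □

*Proof of Theorem 5(b).* Let $q$ have weight $1/3$ on each of the cross-free runs $[1,3]$, $[1,1]$ and $[3,3]$. For small $\varepsilon>0$, put

$$3x=(RD+\varepsilon,\ 0,\ RU+\varepsilon),\qquad3y=(RD+\varepsilon,\ RU+RD+\varepsilon,\ RU+\varepsilon).$$

Then $3y\in D^{[1,3]}$, and $3x=(RD,0,RU)+\varepsilon\mathbf e_1+\varepsilon\mathbf e_3$ lies in $D^{[1,3]}+D^{[1,1]}+D^{[3,3]}$. So $x,y\in Q(q)$. They differ in only one coordinate, so (12) holds.

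On $\bar D^{[1,3]}$ we have $y_2-x_2\le(y_2-x_1)+(y_1-x_2)\le RU+RD$. By Lemma 7, $3(y_2-x_2)\le RU+RD$ on $\bar Q(q)$. Our point violates this inequality. □

*Proof of Theorem 5(c).* Put $t_j=10j+4$ for $0\le j\le m$, so that $t_m=T$, and define

$$\Lambda(x,y)=y_1+\sum_{j=0}^{m-1}2^j\big(y_{t_j}+y_{t_j+3}\big)-\sum_{j=0}^m2^jx_{t_j}.$$

Give a small equal weight to all single-period runs, to $[1,T]$, and to $[t_j-2,t_j+2]$ and $[t_j-2,t_j+7]$ for $j<m$. Any two of these runs are disjoint or contained in one another, so the family is cross-free. By Lemma 7, the resulting section is a scaled sum of their dispatch polytopes. It is full-dimensional, because $\bar D^{[t,t]}$ is the triangle $0\le x_t\le y_t\le1$.

We show that $\Lambda$ is maximized on a facet of this section. Let $\Lambda'$ be any linear form that is constant on the optimal face. Then $\Lambda'$ is constant on the $\Lambda$-optimal face of each summand. Within any run, (5) gives $y_{t'}-x_t\le|t'-t|$ for $t'\ne t$, and $y_t-x_t\le2$.

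*Single-period runs.* If $x_t$ is absent from $\Lambda$, the triangle's edge $y_t=1$ is optimal. If $y_t$ is absent, its edge $x_t=0$ is optimal. So $\Lambda'$ involves only the variables of $\Lambda$. Write $-\lambda_j$, $\mu_j$ and $\nu_j$ for its coefficients on $x_{t_j}$, $y_{t_j}$ and $y_{t_j+3}$.

*The run $[t-2,t+2]$ with $t=t_j$.* Its capacities are $(1,2,3,2,1)$, and $\Lambda$ restricts to $2^j(y_t-x_t)\le2\cdot2^j$. For every $0\le\theta\le1$, the bound is attained by

$$x=(\theta,1+\theta,\theta,1+\theta,\theta),\qquad y=x+2\mathbf e_t.$$

Hence $\mu_j=\lambda_j$.

*The run $[t-2,t+7]$ with $t=t_j$.* Its capacities are $(1,2,3,4,5,5,4,3,2,1)$, and $\Lambda$ restricts to $2^j\big(y_t+(y_{t+3}-x_t)\big)\le6\cdot2^j$. For every $0\le\theta\le1$, the bound is attained by

$$x=(1,2,1+\theta,2+\theta,3+\theta,4+\theta,4,3,2,1),$$

with $y=x$ except that $y_t=3$. Hence $\nu_j=\lambda_j$.

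*The run $[1,T]$.* Write

$$\Lambda=(y_1-x_{t_0})+\sum_{j=0}^{m-1}2^j\Big[(y_{t_j}-x_{t_{j+1}})+(y_{t_j+3}-x_{t_{j+1}})\Big].$$

The point $x_t=y_t=T-t$ maximizes every difference in parentheses. For $0\le j\le m$, obtain $\xi^j$ from it by adding 1 to $y_{t_j}$ and to all $x_t,y_t$ with $t>t_j$. Obtain $\xi^{-1}$ by adding 1 to all variables. These points are feasible and leave the differences unchanged, so they are optimal. Comparing $\xi^j$ with $\xi^{j+1}$ for $0\le j<m$ gives $\lambda_{j+1}=\mu_j+\nu_j$. Comparing $\xi^{-1}$ with $\xi^0$ shows that the coefficient of $y_1$ is $\lambda_0$.

Thus $\lambda_{j+1}=2\lambda_j$ and $\Lambda'=\lambda_0\Lambda$, so the optimal face is a facet. Every description of $\operatorname{conv}(\bar\Pi)$ must then contain an inequality whose $(p,\bar p)$-part is a positive multiple of $\Lambda$. Its coefficients on $p_T$ and $p_4$ have ratio $2^m$. □
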